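\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MZ}{\mathcal{Z}}
\newcommand{\SR}{\mathbf{SwapRegret}}
\newcommand{\Text}{T_{\mathsf{ext}}}
\newcommand{\Tswap}{T_{\mathsf{swap}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TreeSwap}{\mathtt{TreeSwap}}
\newcommand{\Lazy}{\mathtt{Lazy}}
\newcommand{\STS}{\mathtt{SurrogateTreeSwap}}

\title{From External to Swap Regret under Arbitrary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

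\begin{document}
\maketitle

\begin{abstract}
We show that, at constant accuracy and up to polylogarithmic factors, swap regret is no harder to minimize than external regret, \emph{whatever feedback the learner receives}. Consider any finite partial monitoring game with $N$ actions in which external regret $\ep$ can be reached in $M$ rounds against i.i.d.\ outcomes. Then swap regret $\ep+\delta$ can be reached against adaptive adversaries, with the same feedback, in $M\cdot(\log(N)/\delta)^{O(1/\delta)}$ rounds. Dagan, Daskalakis, Fishelson and Golowich proved bounds of this form for full information and for multi-armed bandits, by separate arguments. Our theorem contains both, and it does not require that rewards can be estimated.

We prove a corresponding lower bound for \emph{each} feedback model. If rewards are unrestricted, then up to a rescaling of the accuracy the overhead $(\log N)^{\Omega(1/\delta)}$ is always necessary, and it becomes $\tilde\Theta(N)$ at inverse-logarithmic accuracy. Finally, we determine what is possible with no dependence on $N$. An $M$-round learner for oblivious adversaries always yields swap regret $\ep+1/d$ in $M^d$ rounds. The exponent is optimal up to a constant, even for games whose full-information complexity is independent of $M$.
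\end{abstract}

\section{Introduction}

A learner has small \emph{external regret} if she does nearly as well as the best fixed action. She has small \emph{swap regret} if she could not have gained much by replacing each action she played with another one, according to a fixed rule. The second guarantee is the one under which independent learners approach the set of correlated equilibria. For a long time it appeared to be far more expensive, since the classical reductions from swap to external regret \cite{SL05,BM07} multiply the number of rounds by at least the number $N$ of actions.

Dagan, Daskalakis, Fishelson and Golowich \cite{DDFG24}, and independently Peng and Rubinstein \cite{PR24}, showed that this factor can be avoided. Their algorithm, called $\TreeSwap$ in \cite{DDFG24}, reaches any constant swap regret in $\poly\log N$ rounds, provided that the learner sees the reward of every action. A player in a game rarely sees that much. She may see only her own payoff, the payoffs of a few related actions, or a noisy signal from which no payoff can be recovered. This paper asks whether the near-equivalence of the two regret notions depends on the feedback.

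\subsection{Swap regret: challenges with partial feedback}

We work in the model of \emph{partial monitoring} \cite{Rus99,CLS06}. In each round the learner picks an action and the adversary picks an outcome. Together they determine a reward and the law of a signal, and the learner sees only the signal. Let $M$ be the number of rounds needed for small external regret. Under partial feedback $M$ is usually much larger than $\log N$, and the known techniques have the following limitations.

\begin{itemize}
\item \emph{Fixed-point methods.} The algorithms for internal and swap regret under partial feedback in \cite{CLS06,BM07,FR12,Ito20} maintain statistics for every action. Their bounds have an overhead polynomial in $N$.
\item \emph{The tree reduction.} $\TreeSwap$ places an $M$-round learner at each node of a tree of depth $1/\ep$, and so takes $M^{1/\ep}$ rounds. The price of the feedback is paid once per level. For multi-armed bandits this would mean $N^{1/\ep}$ rounds.
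\item \emph{Reward estimation.} For multi-armed bandits, \cite{DDFG24} gave a separate algorithm that pays the price only once and needs $N\cdot(\log(N)/\ep)^{O(1/\ep)}$ rounds. It imitates full information using importance-weighted reward estimates, as does the algorithm of \cite{KPMP26} for combinatorial bandits. In a general game such estimates need not exist, even when $M$ is small.
\end{itemize}

\subsection{Main results: upper and lower bounds for every feedback model}

Let $\Text(\ep)$ be the number of rounds needed for average external regret $\ep$ when the outcomes are i.i.d.\ from an arbitrary unknown distribution. Let $\Tswap(\ep)$ be the number of rounds needed for average swap regret $\ep$ against adaptive adversaries. As in \cite{DDFG24,PR24}, swap regret is measured on the distributions that the learner plays. Formal definitions are in Section~\ref{sec:prelim}.

\begin{theorem}[Main upper bound; see Theorem~\ref{thm:main} and Section~\ref{sec:apps}]\label{thm:intro-upper}
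In every finite partial monitoring game with $N\ge3$ actions, for all $\ep\ge0$ and $\delta\in(0,1/2]$,
\[
\Tswap(\ep+\delta)\ \le\ \Text(\ep)\cdot\min\left\{\Big(\frac{\log N}{\delta}\Big)^{O(1/\delta)},\ O\Big(\frac{N\log^2N}{\delta^5}\Big)\right\}.
\]
Against oblivious adversaries, the first bound also holds for the swap regret of the sampled actions.
\end{theorem}

The constants are absolute. Nothing is assumed about the rewards or the signals, and the numbers of outcomes and signals do not appear.

\paragraph{Applications: concrete swap regret bounds.}
To use Theorem~\ref{thm:intro-upper} one only needs a learner for i.i.d.\ outcomes. Write $\Lambda=(\log(N)/\ep)^{O(1/\ep)}$ and take rewards to be binary.
\begin{itemize}
\item Under full information and under bandit feedback we get $\Lambda$ and $N\Lambda$ rounds. These are the bounds of \cite[Corollary 1.2 and Theorem 1.4]{DDFG24}.
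\item Suppose the actions are $N$ experts who advise on a $k$-armed bandit. Then $\Text(\ep)=O(k\log(N)/\ep^2)$ \cite{ACFS02}, so $k\Lambda$ rounds suffice to compete with all swaps among the experts.
\item Suppose the feedback is given by a graph \cite{ACDK15} in which some $\gamma$ actions together reveal all rewards. Exploring and then committing gives $\Text(\ep)=O(\gamma\log(N)/\ep^3)$, so $\gamma\Lambda$ rounds suffice.
\end{itemize}

\paragraph{Applications: learning equilibria.}
Consider a repeated finite normal-form game in which each player sees a private signal whose law depends on the action profile.

\begin{corollary}[Correlated equilibria under arbitrary monitoring]\label{cor:ce}
Suppose that each player has at most $N$ actions and can reach external regret $\ep$ in $M$ rounds against any fixed joint distribution of the others' actions. Then there are uncoupled dynamics that run for $M\cdot(\log(N)/\delta)^{O(1/\delta)}$ rounds and have the following guarantee. In the time average of the players' product distributions, each player's largest gain from a swap deviation has expectation at most $\ep+\delta$.
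\end{corollary}

\paragraph{A lower bound for each feedback model.}
One might expect that when feedback is expensive, the cost of swap regret is absorbed into the cost of feedback. We show that the two costs multiply. Say that a game has \emph{unrestricted rewards} if every vector in $\{0,1\}^N$ is the reward vector of some outcome. The signals remain arbitrary.

\begin{theorem}[Lower bound; see Theorem~\ref{thm:lower}]\label{thm:intro-lower}
There are constants $c,N_0>0$ such that the following holds in every game with $N\ge N_0$ actions and unrestricted rewards. For all $\ep\in(0,1/2]$ and all integers $1\le D\le\log N/\log\log N$,
\begin{align*}
\Tswap\Big(\frac{\ep}{400D}\Big)&\ \ge\ c\ep^5\cdot\Text(2\ep)\cdot(\log N)^{D/3-4},\\
\Tswap\Big(\frac{\ep}{400\log_2N}\Big)&\ \ge\ c\ep^5\cdot\Text(2\ep)\cdot\frac{N}{\log^6N}.
\end{align*}
Both bounds hold already against oblivious adversaries.
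\end{theorem}

\paragraph{Very large action spaces.}
Under full information, $\log N$ can be replaced by the Littlestone dimension or by any other bound on the complexity of external regret \cite{DDFG24}. Under partial feedback, a reduction that is free of $N$ still exists. However, it has to pay for the feedback at every level.

\begin{theorem}[Informal version of Theorems~\ref{thm:free} and~\ref{thm:sep}]\label{thm:intro-free}
If external regret $\ep$ is achievable in $M$ rounds against oblivious adversaries, then so is swap regret $\ep+1/d$ in $M^d$ rounds, for any number of actions. Conversely, fix a small $\ep>0$. For every $M$ there is a game in which external regret $\ep$ takes $O_\ep(M\log M)$ rounds, and would take $O_\ep(1)$ rounds under full information, but swap regret $\ep$ takes $M^{\Omega(1/\ep)}$ rounds.
\end{theorem}

\paragraph{Related work.}
The block decomposition and the telescoping argument that we use are from \cite{DDFG24,PR24}. So is the idea of an adversary who traverses a tree and pays more for deeper nodes. Our treatment of feedback builds on \emph{exploration by optimization} \cite{LS20,LG21}. The closest work is that of Foster, Rakhlin, Sekhari and Sridharan \cite{FRSS22}, who characterize adversarial \emph{external} regret by a convexified decision-estimation coefficient \cite{FKQR21}. Our hiding time is a variant of that coefficient, and Lemmas~\ref{lem:kappa} and~\ref{lem:surrogate} are versions of their arguments, which we prove in the form we need. Their learner may change its distribution in every round. The new step is to make it change only $O(\log N)$ times at constant accuracy (Lemma~\ref{lem:lazy}).

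\subsection{Proof sketch of the upper bound (Theorem~\ref{thm:intro-upper})}

The branching factor of $\TreeSwap$ is the number of different distributions that its external regret learner plays. We therefore need a learner that plays few distributions, although it may take many rounds to evaluate each one.

Our learner keeps multiplicative weights $q$ over the actions. It cannot simply play $q$, because the signals may say nothing about the regret of $q$. A minimax argument provides a \emph{surrogate} distribution $\pi(q)$ to play in its place. By playing $\pi(q)$ for about $M\log N$ rounds, the learner obtains a vector $G$ such that
\begin{itemize}
\item for every $j$, the regret of $\pi(q)$ to action $j$ is at most about $G_j$; and
\item $\langle q,G\rangle\le0$.
\end{itemize}
The vector $G$ may be far from the true regret vector, but these two properties are all that multiplicative weights needs. After $O(\log(N)/\delta^2)$ updates, every coordinate of the average of the vectors $G$ is small, and hence so is the external regret. In the resulting tree the factor $M$ appears only in the length of a leaf block.

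\subsection{Proof sketch for the lower bounds (Theorems~\ref{thm:intro-lower} and~\ref{thm:intro-free})}

If external regret is expensive, then the adversary can give a secret action an advantage that stays hidden for about $M$ rounds. She runs through the leaves of a tree and hides a fresh secret action at each leaf. She also pays a small bonus to actions on the current root-to-leaf path, increasing with depth. A learner who plays the leaf's action regrets not playing the secret one. A learner who plays an action at an internal node regrets not playing one level deeper. Each internal node owns a pool of actions, most of which are retired at random after each child. This prevents the learner from undoing her regret later, and it allows a branching factor of $\sqrt{\log N}$.

For Theorem~\ref{thm:intro-free}, each node has $M$ children, a public action, and a slightly better secret action. The secret action earns exactly as much as the public action of the current child. The signals give the secret away if the adversary ever returns to an earlier child. An external regret learner therefore either learns the secret or matches it with $M$ switches. When the children are visited in order, however, no secret is learned in time to be used, and every public action that earns a reward has a profitable swap.

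\subsection{Discussion}

Consider a family of games with unrestricted rewards, let $M=\Text(1/4)$, and suppose that $\Text(\ep)\le M\cdot\poly(1/\ep)$. For every sufficiently small constant $\ep$ and all large $N$, our results give
\[
\Tswap(\ep)=M\cdot(\log N)^{\Theta(1/\ep)}
\qquad\text{and}\qquad
\Tswap(\ep/\log N)=MN\cdot(\log N)^{\pm O(1)} .
\]
The feedback enters only through $M$.

We do not determine the constant in the exponent or the exact polynomial dependence on $1/\ep$. Each surrogate is the solution of a convex program whose size is polynomial in the full description of the game, so efficiency for succinctly described games remains open. The statement about sampled actions in Theorem~\ref{thm:intro-upper} cannot be extended to adaptive adversaries, since $\Omega(N)$ rounds are then needed even under full information \cite{BM07}.

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} gives definitions. Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:free} prove Theorems~\ref{thm:intro-upper}, \ref{thm:intro-lower} and~\ref{thm:intro-free}, in that order. One information-theoretic lemma is proved in Appendix~\ref{app:tv}.

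\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown. For distributions on a finite set, write $H^2(P,Q)=\sum_s(\sqrt{P(s)}-\sqrt{Q(s)})^2\le2$. The Hellinger distance $H$ is a metric and does not increase when we pass to marginals.

\subsection{Online learning with partial feedback}

A \emph{game} consists of an action set $[N]$ with $N\ge3$, finite sets $\MZ$ of outcomes and $\Sigma$ of signals, rewards $u(a,z)\in[0,1]$, and signal laws $P(\cdot\mid a,z)\in\Delta(\Sigma)$. The learner knows the game. We extend $u$ and $P$ linearly to distributions over actions and outcomes.

In round $t$ the learner chooses $x_t\in\Delta_N$ and the adversary chooses a possibly mixed outcome $z_t\in\Delta(\MZ)$. The learner then draws $a_t\sim x_t$ with fresh randomness and observes $s_t\sim P(\cdot\mid a_t,z_t)$. An \emph{adaptive} adversary knows $x_t$ and the whole past when choosing $z_t$. An \emph{oblivious} adversary draws the whole sequence in advance. Our lower bounds use only pure outcomes.

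\begin{definition}
The swap regret over $T$ rounds is
\[
\SR(T)=\max_{\phi:[N]\to[N]}\ \frac1T\sum_{t=1}^T\sum_{a}x_t[a]\,\big(u(\phi(a),z_t)-u(a,z_t)\big).
\]
The \emph{realized} swap regret is the same expression with $x_t$ replaced by the point mass at $a_t$. The \emph{external} regret is the maximum over constant maps $\phi$ only.
\end{definition}

\begin{definition}
$\Tswap(\ep)$ is the least $T_0$ such that, for every $T\ge T_0$, some learner has $\E[\SR(T)]\le\ep$ against all adaptive adversaries. $\Text(\ep)$ is the least $M$ for which some learner satisfies
\[
\E\Big[\frac1M\sum_{t=1}^Mu(a_t,\nu)\Big]\ \ge\ \max_ju(j,\nu)-\ep
\]
for every $\nu\in\Delta(\MZ)$, when the outcomes are i.i.d.\ from $\nu$. Either quantity may be infinite.
\end{definition}

We use the standard guarantee for multiplicative weights \cite[Theorem 2.2]{CL06}. If $g^1,\dots,g^n\in[-1,1]^N$ and $q^k_j\propto\exp(\eta\sum_{i<k}g^i_j)$, then
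\begin{equation}\label{eq:mwu}
\max_j\sum_{k=1}^n\big(g^k_j-\langle q^k,g^k\rangle\big)\le\frac{\log N}{\eta}+\frac{\eta n}2 .
\end{equation}

We also use the observation behind $\TreeSwap$. Let $T=Bm^d$. For $0\le h\le d$, cut $[T]$ into $m^h$ equal intervals, called \emph{level-$h$ blocks}, and set
\[
S_h=\frac1T\sum_{\text{level-$h$ blocks }I}\ \sup_j\sum_{t\in I}u(j,z_t)\ \in[0,1].
\]

\begin{lemma}[\cite{DDFG24,PR24}]\label{lem:tele}
If distributions $\pi_1,\dots,\pi_T$ are constant on each level-$(h+1)$ block, then $\frac1T\sum_t\sum_a\pi_t[a]u(\phi(a),z_t)\le S_{h+1}$ for every $\phi$. Moreover, $\frac1d\sum_{h=0}^{d-1}(S_{h+1}-S_h)\le\frac1d$.
\end{lemma}
\begin{proof}
On each block, the image of $\pi_t$ under $\phi$ is a fixed distribution, which earns no more than the best fixed action. The second sum equals $(S_d-S_0)/d$.
\end{proof}

\subsection{Hiding time}

An \emph{instance} consists of a prior $q\in\Delta_N$ and outcome distributions $\nu_1,\dots,\nu_N$. We think of $j\sim q$ as a secret action that is good under $\nu_j$. With $\bar\nu=\sum_jq_j\nu_j$, define the \emph{advantage} of the instance and the \emph{leakage} of action $a$ by
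\[
\adv=\sum_jq_j\,u(j,\nu_j)-\max_au(a,\bar\nu),\qquad
I_a=\sum_jq_j\,H^2\big(P(\cdot\mid a,\nu_j),P(\cdot\mid a,\bar\nu)\big).
\]

\begin{definition}
The \emph{hiding time} $\kappa(\ep)\in[0,\infty]$ is the supremum of $1/\max_aI_a$ over instances with $\adv\ge\ep$. It is $0$ if there is no such instance.
\end{definition}

The next lemma is a form of the subadditivity of Hellinger distance for adaptive experiments (compare \cite{FKQR21}). It is proved in Appendix~\ref{app:tv}.

\begin{lemma}\label{lem:tv}
Fix an instance with $\max_aI_a\le I$, and fix any learner. Let $\PP_j$ and $\bar\PP$ be the laws of her internal randomness together with her first $n$ actions and signals, when the outcomes are i.i.d.\ from $\nu_j$ and from $\bar\nu$ respectively. Then $\sum_jq_j\TV(\PP_j,\bar\PP)\le8\sqrt{nI}$.
\end{lemma}

\begin{lemma}\label{lem:kappa}
For all $\ep\ge0$ and $\delta>0$, we have $\kappa(\ep+\delta)\le64\,\Text(\ep)/\delta^2$.
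\end{lemma}
\begin{proof}
Take a learner attaining $M=\Text(\ep)$ and an instance with $\adv\ge\ep+\delta$, and let $I=\max_aI_a$. The variable $\frac1M\sum_tu(a_t,\nu_j)$ lies in $[0,1]$, and its mean under $\PP_j$ is at least $u(j,\nu_j)-\ep$. Change the measure to $\bar\PP$ and average over $j\sim q$. By Lemma~\ref{lem:tv},
\[
\sum_jq_ju(j,\nu_j)-\ep-8\sqrt{MI}\ \le\ \bar\E\Big[\frac1M\sum_tu(a_t,\bar\nu)\Big]\ \le\ \max_au(a,\bar\nu).
\]
Hence $\delta\le8\sqrt{MI}$.
\end{proof}

\section{A reduction that pays for the feedback once}\label{sec:upper}

Throughout this section, fix $\ep\in[0,1]$, $\delta\in(0,1]$ and a finite $K\ge\max\{1,\kappa(\ep)\}$. Set
\[
L_0=\frac{16K\log(N+1)}{\delta},\qquad m=\Big\lceil\frac{6\log N}{\delta^2}\Big\rceil .
\]

\begin{theorem}\label{thm:main}
For every $d\ge1$ and $T\ge\lceil dL_0\rceil\,m^d$, $\STS$ (Algorithm~\ref{alg:sts}) satisfies, against every adaptive adversary,
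\[
\E[\SR(T)]\le\ep+5\delta+\frac1d .
\]
\end{theorem}

\subsection{Surrogate distributions}

The following lemma attaches to each weight vector $q$ a distribution $\pi$ to play, and a rule $y$ for reweighting $q$ after a signal. Whenever $\pi$ has regret above $\ep$ to an action $j$, the rule tends to increase the weight of $j$.

\begin{lemma}\label{lem:surrogate}
For every $q\in\Delta_N$ with full support, there are $\pi=\pi(q)\in\Delta_N$ and full-support distributions $y(a,s)=y^q(a,s)\in\Delta_N$, for $a\in[N]$ and $s\in\Sigma$, such that for all $j\in[N]$ and $z\in\Delta(\MZ)$,
\begin{equation}\label{eq:surrogate}
u(j,z)-u(\pi,z)-\ep\ \le\ 8K\cdot\E_{a\sim\pi,\ s\sim P(\cdot\mid a,z)}\Big[1-\frac{q_j}{y_j(a,s)}\Big].
\end{equation}
\end{lemma}

\begin{proof}
By linearity it suffices to treat pure $z$. We restrict to $y(a,s)\ge q/2$ and change variables to $Y(a,s)=\pi_ay(a,s)$. The pair $(\pi,Y)$ then ranges over the compact convex set given by $\pi\in\Delta_N$, $Y(a,s)\ge\pi_aq/2$ and $\sum_jY_j(a,s)=\pi_a$. Define
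\[
F_{j,z}(\pi,Y)=u(j,z)-u(\pi,z)-8K\sum_{a,s}P(s\mid a,z)\Big(\pi_a-\frac{q_j\pi_a^2}{Y_j(a,s)}\Big),
\]
where the fraction is $0$ if $\pi_a=0$. The fraction is jointly convex and at most $2\pi_a$, so $F_{j,z}$ is convex and continuous. We must show that $\min_{\pi,Y}\max_{j,z}F_{j,z}\le\ep$. By the minimax theorem, it suffices to find, for each distribution $\lambda$ on pairs $(j,z)$, a choice of $\pi$ and $y$ with $\E_\lambda F_{j,z}\le\ep$.

Write $\lambda(j,z)=q'_j\nu_j(z)$. This defines an instance, whose prior $q'$ may differ from $q$. If its advantage is less than $\ep$, let $\pi$ be a best response to $\bar\nu$ and let $y\equiv q$. Then $\E_\lambda F_{j,z}=\adv<\ep$.

Otherwise, since $K\ge\kappa(\ep)$, some action $a$ has $I_a\ge1/K$. Let $\pi$ be the point mass at $a$. With $\bar P=P(\cdot\mid a,\bar\nu)$, consider three distributions on pairs $(j,s)$:
\[
\mu(j,s)=q'_jP(s\mid a,\nu_j),\qquad\omega(j,s)=q_j\bar P(s),\qquad\omega'(j,s)=q'_j\bar P(s).
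\]
Set $y_j(a,s)=(\mu(j,s)+\omega(j,s))/(2\bar P(s))$ when $\bar P(s)>0$, and set $y=q$ in all other cases. Using $\sum(\mu-\omega)=0$, we get
\[
\E_{(j,s)\sim\mu}\Big[1-\frac{q_j}{y_j(a,s)}\Big]=\sum\frac{\mu(\mu-\omega)}{\mu+\omega}=\frac12\sum\frac{(\mu-\omega)^2}{\mu+\omega}\ge\frac12H^2(\mu,\omega).
\]
The marginals of $\omega$ and $\mu$ on $j$ are $q$ and $q'$, so $H(\omega,\omega')=H(q,q')\le H(\mu,\omega)$. The triangle inequality now gives $\sqrt{I_a}=H(\mu,\omega')\le2H(\mu,\omega)$. The displayed expectation is therefore at least $I_a/8\ge1/(8K)$, and $\E_\lambda F_{j,z}\le1-1\le\ep$.
\end{proof}

\subsection{A learner that rarely changes its distribution}

The module $\Lazy$ (Algorithm~\ref{alg:lazy}) holds $q$ fixed for an \emph{epoch}, and it only records the reweightings that $y$ proposes. Several modules will share the rounds. For this reason, in round $t$ a module receives a weight $w_t\in[0,1]$ that is determined by the past. It is \emph{activated} with conditional probability $w_t$, given the past and $z_t$.

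\begin{algorithm}[h]
\caption{$\Lazy(L)$}\label{alg:lazy}
\begin{algorithmic}[1]
\State Let $q$ be uniform, let $G=0\in\mathbb R^N$, and begin an epoch.
\For{each round $t$}
\State Propose $\pi_t=\pi(q)$ and receive the weight $w_t$.
\If{activated}
\State Play $a_t\sim\pi_t$ and observe $s_t$. For each $j$, add $8K\log\big(y^q_j(a_t,s_t)/q_j\big)$ to $G_j$.
\EndIf
\If{the weights received in this epoch sum to at least $L$}
\State Let $\hat G$ be $G$ with each coordinate clipped to $[-4L,4L]$.
\State Update $q_j\propto q_j\exp(\delta\hat G_j/(4L))$, reset $G=0$, and begin a new epoch.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:lazy}
Let $L\ge L_0$. Run $\Lazy(L)$ on a fixed interval of rounds against an adaptive adversary, and let $W=\sum_tw_t$. Then
\[
\E\Big[\max_j\sum_tw_t\big(u(j,z_t)-u(\pi_t,z_t)\big)\Big]\le(\ep+3\delta)\,\E[W]+\frac{6L\log N}{\delta}.
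\]
\end{lemma}

\begin{proof}
Write $r_t(j)=u(j,z_t)-u(\pi_t,z_t)-\ep\in[-2,1]$.

\emph{Step 1: one epoch.} Let $R_j$ be the running sum of $w_tr_t(j)$ within an epoch. In round $t$, the quantity $\exp(-G_j/(8K))$ is multiplied by $q_j/y_j(a_t,s_t)$ if the module is activated, and by $1$ otherwise. By \eqref{eq:surrogate}, the mean of this factor given the past and $z_t$ is at most
\[
1-\frac{w_tr_t(j)}{8K}\le\exp\Big(-\frac{w_tr_t(j)}{8K}\Big).
\]
So $\exp((R_j-G_j)/(8K))$ is a supermartingale that starts at $1$. Stop it when the epoch or the interval ends, and put $e=\max\{0,\max_j(R_j-G_j)\}$. Conditionally on the past at the start of the epoch, $\E[\exp(e/(8K))]\le N+1$. By Jensen's inequality,
\begin{equation}\label{eq:e}
\E[e]\le8K\log(N+1)\le\delta L/2 .
\end{equation}
Also, $\sum_jq_j\log(y_j/q_j)\le0$ for every distribution $y$. Since $q$ is fixed during the epoch, it follows that $\langle q,G\rangle\le0$.

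\emph{Step 2: clipping.} A completed epoch has weight at most $L+1\le2L$, so $|R_j|\le4L$. Clipping therefore moves $G_j$ towards $R_j$ without passing it. As $G_j\ge R_j-e$, this gives $R_j-e\le\hat G_j\le G_j+e$. In particular $\langle q,\hat G\rangle\le e$, and so
\begin{equation}\label{eq:cert}
R_j\le\hat G_j-\langle q,\hat G\rangle+2e\qquad\text{for all }j.
\end{equation}

\emph{Step 3: summing over epochs.} Let $n\le W/L$ be the number of completed epochs, and let $e_k$ be the value of $e$ in epoch $k$. Sum \eqref{eq:cert} over the completed epochs, and apply \eqref{eq:mwu} with $\eta=\delta$ to the vectors $\hat G/(4L)$. The unfinished epoch contributes at most $L$. Hence
\[
\max_j\sum_tw_tr_t(j)\le\frac{4L\log N}{\delta}+2\delta nL+2\sum_{k\le n}e_k+L .
\]
At most $n+1$ epochs begin, so \eqref{eq:e} gives $\E[2\sum_ke_k]\le\delta L\,\E[n+1]\le\delta\,\E[W]+L$. The lemma follows because $2L\le2L\log(N)/\delta$.
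\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{algorithm}[h]
\caption{$\STS(T,d)$}\label{alg:sts}
\begin{algorithmic}[1]
\State Set $B=\lfloor T/m^d\rfloor$ and $T'=Bm^d$. Cut $[T']$ into blocks as in Lemma~\ref{lem:tele}.
\For{$t=1,\dots,T'$}
\State For each $0\le h<d$ such that $t$ starts a level-$h$ block, start a new level-$h$ module $\Lazy(Bm^{d-h-1}/d)$.
\State Give each of the $d$ current modules weight $1/d$, and let $\pi_t^0,\dots,\pi_t^{d-1}$ be their proposals.
\State Set $x_t=\frac1d\sum_h\pi_t^h$, and play by activating a uniformly random module.
\EndFor
\State Play arbitrarily in the remaining rounds.
\end{algorithmic}
\end{algorithm}

Consider a level-$h$ module. Its parameter $L=Bm^{d-h-1}/d$ is at least $L_0$. Its epochs are exactly the $m$ level-$(h+1)$ blocks inside its own block $I$, and its total weight is $mL=|I|/d$. Since $6L\log(N)/\delta\le\delta mL$, Lemma~\ref{lem:lazy} gives
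\[
\E\Big[\max_j\sum_{t\in I}\big(u(j,z_t)-u(\pi_t^h,z_t)\big)\Big]\le(\ep+4\delta)|I| .
\]
Let $U_h=\frac1{T'}\sum_{t\le T'}u(\pi^h_t,z_t)$. Summing over the level-$h$ blocks yields
\begin{equation}\label{eq:level}
\E[S_h-U_h]\le\ep+4\delta .
\end{equation}
The sequence $\pi_t^h$ is constant on level-$(h+1)$ blocks. By Lemma~\ref{lem:tele},
\[
\SR(T')\le\frac1d\sum_{h=0}^{d-1}(S_{h+1}-U_h)\le\frac1d+\frac1d\sum_{h=0}^{d-1}(S_h-U_h).
\]
Fewer than $m^d\le T/B\le\delta T$ rounds remain, and they add at most $\delta$. \qed

\subsection{Applications: Theorem~\ref{thm:intro-upper} and Corollary~\ref{cor:ce}}\label{sec:apps}

\begin{corollary}\label{cor:variants}
With the parameters of this section, the following hold.
\begin{enumerate}
\item[(a)] For $T\ge\lceil L_0/\delta\rceil m^d$, some learner has expected realized swap regret at most $\ep+7\delta+1/d$ against every oblivious adversary.
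\item[(b)] $\Tswap(\ep+4\delta)\le\lceil6NL_0\log(N)/\delta^2\rceil$.
\item[(c)] $\Text(\ep+4\delta)\le\lceil6L_0\log(N)/\delta^2\rceil$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Define $B$ and $T'$ as before. Choose one level $h\in\{0,\dots,d-1\}$ uniformly at the start. On each level-$h$ block run $\Lazy(\delta Bm^{d-h-1})$ with all weights equal to $\delta$. The epochs are again the level-$(h+1)$ blocks, and \eqref{eq:level} holds conditionally on $h$. At the start of each epoch, draw one action from the module's proposal. Play it whenever the module is not activated, and write $A_t$ for the action held in round $t$.

Fix the outcome sequence. Then $\E[u(A_t,z_t)\mid h]=\E[u(\pi_t^h,z_t)\mid h]$, and the numbers $S_h$ are not random. By Lemma~\ref{lem:tele}, averaged over $h$, the sequence $(A_t)$ has expected swap regret at most $\ep+4\delta+1/d$. Each activated round changes the total regret by at most $2$, so these rounds add at most $2\delta$ in expectation. The last $T-T'$ rounds add at most $\delta$.

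(b) We use the reduction of Blum and Mansour \cite{BM07}, with two-stage sampling as in \cite{Ito20}. Keep one copy of $\Lazy(L_0)$ for each action $i$, with proposal $\pi_t^i$. Choose $x_t$ satisfying $x_t=\sum_ix_t[i]\pi_t^i$. Give module $i$ the weight $x_t[i]$, and activate one module drawn from $x_t$. Then $a_t\sim x_t$, and
\[
T\cdot\SR(T)=\sum_i\max_j\sum_tx_t[i]\big(u(j,z_t)-u(\pi_t^i,z_t)\big).
\]
By Lemma~\ref{lem:lazy}, the expectation is at most $(\ep+3\delta)T+6NL_0\log(N)/\delta$.

(c) Run one copy of $\Lazy(L_0)$ with all weights equal to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-upper}]
We may assume that $\ep+\delta\le1$ and $\Text(\ep)<\infty$. Apply Theorem~\ref{thm:main} and Corollary~\ref{cor:variants}(a,b) with $\ep+\delta/10$ in place of $\ep$, with $\delta/10$ in place of $\delta$, and with $d=\lceil10/\delta\rceil$. By Lemma~\ref{lem:kappa} we can take $K=6400\,\Text(\ep)/\delta^2$.
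\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ce}]
Duplicating actions if necessary, let each player have $N$ actions. Each player runs $\STS$ with her own randomness and a common horizon, treating the others' action profile as the outcome. From her point of view, $z_t$ is the product of the others' distributions in round $t$. Her largest gain from a swap deviation in the averaged distribution is exactly her swap regret.
\end{proof}

\section{An oblivious lower bound for each feedback model}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider a game with unrestricted rewards. Let $\ep\in(0,1]$, and let $b\ge2$ and $D\ge1$ be integers with $b^D(18D)^b\le N$. Then
\[
\Tswap\Big(\frac{\ep}{400D}\Big)\ \ge\ \Big(\frac{\ep}{5120D}\Big)^2\kappa(\ep)\,b^D .
\]
The adversary is oblivious and does not depend on the learner. The bound also holds for realized swap regret.
\end{theorem}

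\subsection{Construction of the adversary}

Fix $0<K<\kappa(\ep)$ and an instance $(q,\nu_1,\dots,\nu_N)$ with $\adv\ge\ep$ and $\max_aI_a\le1/K$. Let $\xi_j=u(\cdot,\nu_j)-u(\cdot,\bar\nu)\in[-1,1]^N$. Then
\begin{equation}\label{eq:xi}
\sum_jq_j\xi_j(a)=0\quad\text{for every }a,\qquad\qquad\sum_jq_j\xi_j(j)\ge\ep .
\end{equation}
Since rewards are unrestricted, each $f\in[0,1]^N$ equals $u(\cdot,\nu[f])$ for some outcome distribution $\nu[f]$.

Take a complete $b$-ary tree of depth $D$. The game has one \emph{phase} for each leaf, in left-to-right order. A phase lasts $B=1+\lfloor(\ep/(5120D))^2K\rfloor$ rounds, so $T=Bb^D$.

\paragraph{Pools.}
Let $k=18D$. Assign one action $a_\ell$ to each leaf $\ell$, and a pool of $k^{b-1}$ actions to each internal node, all distinct. This uses at most $b^Dk^b\le N$ actions. Independently for each internal node $v$, draw a uniformly random chain
\[
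A_v^1\supset A_v^2\supset\dots\supset A_v^b,\qquad|A_v^i|=k^{b-i},
\]
of subsets of its pool. Let $\rep(v)$ be the only element of $A_v^b$, and let $\rep(\ell)=a_\ell$ for a leaf.

In phase $\ell$ the action $a_\ell$ is \emph{live}. So is every action of $A_v^i$, whenever $\ell$ lies in the subtree of the $i$th child of $v$. All other actions are \emph{dead}. Note that $\rep(v)$ is live in every phase below $v$. Define the \emph{bonus} $\tau_\ell(a)$ to be $0$ if $a$ is dead, and $7+h/D\in[7,8]$ if $a$ is live and belongs to a node of depth $h$.

\paragraph{Outcomes.}
Independently for each leaf, draw a secret action $J_\ell\sim q$. In phase $\ell$ the outcomes are i.i.d.\ from
\[
\tfrac13\Big(\nu_{J_\ell}+\nu[\mathbf 1-u(\cdot,\bar\nu)]+\nu[\ep\tau_\ell/16]\Big).
\]
The mean reward vector is thus $\frac13\big(\mathbf 1+\xi_{J_\ell}+\frac{\ep}{16}\tau_\ell\big)$.

\paragraph{Two swap functions.}
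The function $\phi_0$ sends every action to $\rep(\mathrm{root})$. The function $\phi_1$ sends each $a_\ell$ to $J_\ell$. It sends an action $a$ in the pool of $v$ to $\rep(v')$, where $v'$ is the $i$th child of $v$ and $i$ is the largest index with $a\in A_v^i$. It fixes the unassigned actions.

\subsection{Proof of Theorem~\ref{thm:lower}}

For $\phi\in\{\phi_0,\phi_1\}$, let $\mathrm{Reg}(\phi)=\frac1T\sum_t\E[u(\phi(a_t),z_t)-u(a_t,z_t)]$. This is a lower bound on both the expected swap regret and the expected realized swap regret. In computing it we may replace rewards by their means. Fix a round $t$ in phase $\ell$, and write $J=J_\ell$.

\emph{Step 1: the secret action.} Condition on the chains, on the other secret actions, and on the history before phase $\ell$. This fixes $\phi_0$, and it fixes $\phi_1$ except for $\phi_1(a_\ell)=J$. Each signal in the phase is drawn from $P(\cdot\mid a,\nu_J)$ with probability $1/3$, and otherwise from a law that does not involve $J$. The learner can therefore be simulated by one who faces i.i.d.\ outcomes from $\nu_J$.

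At most $B-1$ signals of the phase precede $a_t$. By Lemma~\ref{lem:tv}, the law of $(J,a_t)$ is within total variation
\[
\theta=8\sqrt{(B-1)/K}\le\frac{\ep}{640D}
\]
of a law in which $a_t$ is independent of $J\sim q$. Under such a law, \eqref{eq:xi} shows that each of
\[
\xi_J(\phi_0(a_t))-\xi_J(a_t)\qquad\text{and}\qquad\xi_J(\phi_1(a_t))-\xi_J(a_t)-\ep\cdot\mathbf 1\{a_t=a_\ell\}
\]
has nonnegative mean. Both take values in $[-3,2]$, so their true means are at least $-5\theta$.

\emph{Step 2: the bonus.} Now condition on all the secret actions, on the live sets of the phases up to $\ell$, and on $a_t$. Consider the gain $\tau_\ell(\phi_1(a_t))-\tau_\ell(a_t)$. It is nonnegative if $a_t$ is dead, and at least $-8$ if $a_t=a_\ell$.

In the remaining case $a_t$ lies in a live set $A_v^i$. If $i<b$, then $A_v^{i+1}$ is still a uniformly random $1/k$ fraction of $A_v^i$, because it has not influenced any outcome so far. Hence, for every $i$, the action $\phi_1(a_t)$ is the representative of the current child of $v$ with probability at least $1-1/k$. The expected gain is at least
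\[
\Big(1-\frac1k\Big)\frac1D-\frac8k\ \ge\ \frac1D-\frac9k\ =\ \frac1{2D}.
\]
For $\phi_0$, the gain in bonus is $7$ if $a_t$ is dead and at least $-1$ if it is live.

\emph{Step 3: combining the two.} Let $\alpha$ be the expected fraction of rounds in which $a_t$ is live. Leaving aside the factor $\frac13$ and the error $5\theta$, the swap $\phi_1$ gains at least $\ep-8\ep/16=\ep/2$ on the leaf action, and at least $\ep/(32D)$ on every other live action. Since $5\theta\le\ep/(128D)$,
\[
3\,\mathrm{Reg}(\phi_1)\ge\frac{\alpha\ep}{32D}-\frac{\ep}{128D},\qquad
3\,\mathrm{Reg}(\phi_0)\ge\frac{\ep(7-8\alpha)}{16}-\frac{\ep}{128D}.
\]
Use the first bound if $\alpha\ge1/2$ and the second otherwise. In both cases the expected swap regret is at least $\ep/(384D)$. Hence $\Tswap(\ep/(400D))>Bb^D$, and we let $K$ tend to $\kappa(\ep)$. \qed

\begin{proof}[Proof of Theorem~\ref{thm:intro-lower}]
Let $q$ be uniform and let $\nu_j$ give reward $1$ to action $j$ and $0$ to the others. This instance has advantage $1-1/N\ge\ep$, so $\kappa(\ep)\ge1/2$. If $\kappa(\ep)$ is finite, Corollary~\ref{cor:variants}(c) with $\delta=\ep/4$ and $K=2\kappa(\ep)$ gives
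\[
\kappa(\ep)=\Omega\big(\ep^3\,\Text(2\ep)/\log^2N\big).
\]
This also holds trivially if $\kappa(\ep)=\infty$.

For the first bound, apply Theorem~\ref{thm:lower} with $b=\lfloor\sqrt{\log N}\rfloor$. For large $N$ we have $(\log N)^{D/3}\le b^D\le\sqrt N$ and $(18D)^b\le\sqrt N$. For the second bound, take $b=2$ and $D=\lfloor\log_2(N/(18\log_2N)^2)\rfloor$, so that $2^D=\Omega(N/\log^2N)$. In both cases $D\le\log_2N$, and the claims follow.
\end{proof}

\section{Bounds that do not depend on the number of actions}\label{sec:free}

\subsection{A black-box reduction}

In the next theorem the sets of actions, outcomes and signals may be countably infinite. The proof combines Lemma~\ref{lem:tele} with mini-batching (see, e.g., \cite{ADT12}).

\begin{theorem}\label{thm:free}
Suppose that some learner has expected external regret at most $\ep$ on every fixed sequence of $M$ outcomes. Then, for every $d\ge1$, some learner has expected realized swap regret at most $\ep+1/d$ on every fixed sequence of $T=M^d$ outcomes.
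\end{theorem}

\begin{proof}
Use the blocks of Lemma~\ref{lem:tele} with $m=M$ and $B=1$. Choose $h\in\{0,\dots,d-1\}$ uniformly, and run a fresh copy of the given learner on each level-$h$ block. Repeat its $i$th action throughout the $i$th sub-block. Then pass it the signal of a uniformly random round $t_i$ of that sub-block.

Given $t_1,\dots,t_M$, the copy faces a fixed sequence, so its guarantee applies. Its $i$th action is independent of $t_i$. Averaging over the $t_i$ shows that its expected average reward on the whole block is at least that of any fixed action, minus $\ep$. Thus the average realized reward $U$ satisfies $\E[U\mid h]\ge S_h-\ep$. By Lemma~\ref{lem:tele}, the realized swap regret is at most $S_{h+1}-U$, and this has mean at most $\ep+1/d$.
\end{proof}

\subsection{The feedback may have to be paid for at every level}

\begin{theorem}\label{thm:sep}
For all integers $M\ge2$ and $D\ge1$ there is a finite game, in which the learner observes her own reward, with the following properties.
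\begin{enumerate}
\item[(a)] Under full information, external regret $O(\sqrt{D/T})$ is achievable for every $T$.
\item[(b)] Under the game's feedback, external regret $O(\sqrt{MD\log(M)/T})$ is achievable against adaptive adversaries for every $T\le M^D$.
\item[(c)] For every $T\le M^D$, there is an oblivious adversary against whom every learner has expected swap regret, and expected realized swap regret, at least $1/(8(D+1))$.
\end{enumerate}
\end{theorem}

Taking $D=\lfloor1/(9\ep)\rfloor-1$ gives the second half of Theorem~\ref{thm:intro-free}.

\paragraph{Construction of the game.}
Take a complete $M$-ary tree of depth $D$, and set
\[
Q=(D+1)(M+1)M^D,\qquad R=16M^D(DMQ+D+1),\qquad\rho_h=\frac12+\frac{h}{2(D+1)}.
\]
A \emph{key} is an element of $[R]$, and a \emph{name} is a tuple $r=(r_1,\dots,r_{M+1})$ of keys. An outcome consists of a root-to-leaf path $v_0,\dots,v_D$ together with names $r^0,\dots,r^D$. For $h<D$, let $c_h\in[M]$ be the position of $v_{h+1}$ among the children of $v_h$.

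An action consists of an \emph{arm} and a \emph{list} of at most $Q$ keys. The reward depends only on the arm. A \emph{public} arm is a node $v$, and it earns $\rho_h$ if $v=v_h$. A \emph{private} arm is a pair $(v,r)$ of a node and a name, and it earns $\rho_{h+1}$ if $(v,r)=(v_h,r^h)$. In that case we say that $(v,r)$ \emph{occurs}. All other rewards are $0$.

The signal contains the reward, the path, the leaf's name $r^D$, and the keys $r^h_{c_h}$ for $h<D$. For each $h<D$, it also contains the whole name $r^h$ if the list includes a key $r^h_c$ with $c>c_h$. When the signal contains $r^h$, we say that $(v_h,r^h)$ is \emph{revealed}.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
(a) At most $2(D+1)$ arms have nonzero reward in any round. The reward vectors over arms therefore have Euclidean norm $O(\sqrt D)$. Online gradient ascent on the simplex of arms \cite{Zin03} gives the bound.

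(b) In each round the learner lists every key she has seen so far. There are at most $Q$ of them. Once $(v,r)$ has been revealed, the key $r_{M+1}$ is on the list, so every later occurrence of $(v,r)$ is revealed too. The learner thus observes the rewards of all public arms and of all previously revealed private arms.

Create one expert for each public arm and one for each $i\le(D+1)T$. Expert $i$ plays the $i$th distinct private arm to be revealed, starting in the round after it is first revealed. Until then it plays any arm and is credited with reward $0$. Credited rewards are observed, and they never exceed true rewards. Run multiplicative weights over all sequences of experts with at most $M$ switches. The logarithm of the number of such sequences is $O(MD\log M)$. By \eqref{eq:mwu}, the average regret to each of them is $O(\sqrt{MD\log(M)/T})$.

It remains to show that every private arm $(v,r)$ is matched by one of these sequences, up to a total loss of $1$. Let $t^*$ be the first round in which it is revealed, with $t^*=\infty$ if there is none. If $v$ is a leaf, the arm does not occur before $t^*$.

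Suppose that $v$ has depth $h<D$. Along the occurrences of $(v,r)$ before $t^*$, the positions $c_h$ are nondecreasing. Indeed, an occurrence at position $c$ puts $r_c$ on the list, and a later occurrence at a smaller position would then reveal the arm. At each occurrence the public arm $v_{h+1}$ earns $\rho_{h+1}$, the same as $(v,r)$. So a sequence of children of $v$ with at most $M-1$ switches matches $(v,r)$ before $t^*$. In either case, after round $t^*$ we switch to the arm's own expert.

(c) Give each node $v$ an independent uniformly random name $r(v)$. Visit the first $T$ leaves from left to right, one per round, with these names. Call a round \emph{lucky} if the learner plays a private arm that occurs, or lists a key $r^h_c$ with $h<D$ and $c>c_h$.

Consider a modified process in which names of internal nodes are never revealed and private arms always report reward $0$. It agrees with the true process up to and including the action of the first lucky round. In the modified process, the current action is independent of $r^D$ and of all the keys $r^h_c$ with $h<D$ and $c>c_h$. These include $r^h_{M+1}$. Each round is therefore lucky with probability at most $(DMQ+D+1)/R$. By a union bound, the true process has a lucky round with probability at most $1/16$.

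Let $\alpha$ be the expected fraction of rounds in which the learner plays a public arm on the current path. Swapping each public arm $v$ to $(v,r(v))$ gains $1/(2(D+1))$ in those rounds and $0$ in all others. This proves the claim if $\alpha\ge1/4$. Otherwise, swap every action to the public arm at the root. This gains $1/2$ in rounds with zero reward and loses at most $1/2$ in the rest. The expected gain is at least $\frac12-\alpha-\frac1{16}\ge\frac3{16}$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:tv}}\label{app:tv}

Fix $j$ with $q_j>0$, and work under $\bar\PP$. Define
\[
\rho_t=\frac{P(s_t\mid a_t,\nu_j)}{P(s_t\mid a_t,\bar\nu)},\qquad
w_t=\min\{\rho_t-1,\,1\},\qquad
\beta_t=H^2\big(P(\cdot\mid a_t,\nu_j),P(\cdot\mid a_t,\bar\nu)\big),
\]
and let $A_j=\bar\E\sum_{t\le n}\beta_t$. The density of $\PP_j$ with respect to $\bar\PP$ is $\prod_t\rho_t\ge\prod_t(1+w_t)$. We claim that
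\[
\Big(1-\prod_t(1+w_t)\Big)_+\le\Big(-\sum_tw_t\Big)_++4\sum_tw_t^2 .
\]
If some $w_t<-1/2$, the right side is at least $1$. Otherwise the claim follows from $\log(1+w)\ge w-w^2$ and $1-e^x\le-x$.

For all $\rho\ge0$ we have $\min\{\rho-1,1\}^2\le6(\sqrt\rho-1)^2$ and $(\rho-2)_+\le2(\sqrt\rho-1)^2$. Given the past and $a_t$, the mean of $\rho_t$ is $1$ and the mean of $(\sqrt{\rho_t}-1)^2$ is $\beta_t$. Since $w_t=\rho_t-1-(\rho_t-2)_+$, the conditional mean of $w_t$ is at least $-2\beta_t$. The conditional mean of $w_t^2$ is at most $6\beta_t$.

Splitting $\sum_tw_t$ into its conditional means and a martingale gives $\bar\E(-\sum_tw_t)_+\le2A_j+\sqrt{6A_j}$. Hence
\[
\TV(\PP_j,\bar\PP)=\bar\E\Big(1-\prod_t\rho_t\Big)_+\le\min\{1,26A_j\}+\sqrt{6A_j}\le(\sqrt{26}+\sqrt6)\sqrt{A_j}\le8\sqrt{A_j}.
\]
Finally, $\sum_jq_jA_j=\bar\E\sum_tI_{a_t}\le nI$, and Jensen's inequality completes the proof. \qed

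\end{document}
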